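# A short proof of the optimal order of two-grid preconditioners for the distributed control of the heat equation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the two-grid theorems of Drăgănescu and Hajghassem for the unconstrained distributed control of the heat equation on a convex domain, discretized by the cG(1)dG($r$) method on nested quasi-uniform meshes. The theorems state that the preconditioner approximates the reduced Hessian to order $k+h^2$ when space and time are coarsened and $r=0$, and to order $h^2$ when only space is coarsened and $r\ge0$. Our proof uses no parabolic regularity or error estimates. One algebraic identity reduces both theorems to the standard $L^2$ error bound for the Poisson equation and an explicit computation in the time variable. The constants are independent of the final time, and no smallness condition is needed. In the same setting, a separate short argument gives the order $k^2+h^2$ for space-time coarsening with $r\ge1$, which those authors conjectured for $r=1$.

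**KEYWORDS**

Two-grid preconditioners; parabolic optimal control; discontinuous Galerkin time stepping; parallel sum

## 1. Introduction

This article concerns preconditioners for the optimal control problem

$$
\min_{y,u}\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\beta2\|u\|_{L^2(Q)}^2 \tag{1}
$$

subject to

$$
\partial_ty-\Delta y=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times I,\qquad y(\cdot,0)=0. \tag{2}
$$

The domain $\Omega\subset\mathbb R^d$, $d=2,3$, is bounded and convex, $I=(0,T)$, $Q=\Omega\times I$, $y_d\in L^2(Q)$, and $\beta>0$. A forcing term or a nonzero initial value would change only the right-hand side of the linear systems considered here.

Eliminating the state from a discretization of (1)–(2) leaves a system with the reduced Hessian $\mathcal K^*\mathcal K+\beta\mathcal I$, where $\mathcal K$ is the discrete solution operator of (2). Multilevel methods for operators of this form were developed for regularized ill-posed problems [12, 16, 10, 5]. Drăgănescu and Hajghassem [6] adapted them to the cG(1)dG($r$) discretization of (1)–(2), with time step $k$ and mesh size $h$. Their main results, Theorems 3.1 and 3.2 of [6], bound the distance between the Hessian and a two-grid preconditioner. The bound is $O(k+h^2)$ for coarsening in space and time with $r=0$, and $O(h^2)$ for coarsening in space only with any $r\geq 0$.

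The proof in [6], which is the only one we know, compares each discrete problem with a continuous or semidiscrete one. It relies on regularity for the heat equation and its adjoint, and on the discrete stability and error estimates of Meidner and Vexler [15]. It then introduces three interpolants and proves a smoothing estimate by duality. Parabolic error estimates can also be obtained from discrete maximal regularity [13, 11, 1]; see [8] for a recent survey of Galerkin time stepping.

Our contribution is a proof of both theorems that needs none of these tools. Formally, the solution operator of (2) is

$$
(\partial_t-\Delta)^{-1}=(J^{-1}+E^{-1})^{-1},
$$

where $J$ is integration in time and $E=(-\Delta)^{-1}$. The discrete solution operator has the same structure, with discrete operators $J_k$ and $E_h$. From this we obtain, for any two discretizations,

$$
\|\mathcal K_{k,h}-\mathcal K_{k',h'}\|\le\|J_k-J_{k'}\|+\|E_h-E_{h'}\|. \tag{3}
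$$

For $r=0$ the first term on the right is estimated from an explicit formula, and for space-only coarsening it vanishes. The second term is an elliptic error. The bound for that error is the only finite element estimate we quote.

Several of the ingredients are classical. The expression $(J^{-1}+E^{-1})^{-1}$ is the parallel sum of Anderson and Duffin [2], and perturbation bounds for parallel sums of Hermitian positive semidefinite matrices appear in [2, 14]. Our $J_k$ is not symmetric, so we prove the bound we need directly. Expressing a parabolic Galerkin scheme through the discrete elliptic solution operator goes back to Bramble, Schatz, Thomée and Wahlbin [3]; see also [17, Chapters 2–3]. The case $k=k'$ of (3) is a time-discrete relative of their energy estimates, and our step is to treat time in the same way as space. The final passage from solution operators to Hessians follows [6].

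Section 2 fixes the discretization. Section 3 states and proves the two theorems. Section 4, which is not needed for that proof, improves the dependence on $\beta$ and proves Conjecture 3.3 of [6]. Section 5 contains closing remarks.

## 2. Problem description and background

Let $\mathcal U=L^2(Q)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(I)$, $L^2(\Omega)$ or $\mathcal U$, according to the arguments, and also use $\|\cdot\|$ for the induced operator norms. The identity operator is $\mathcal I$.

### 2.1. The cG(1)dG(r) discretization

Let $0=t_0<\dots<t_M=T$, $I_m=(t_{m-1},t_m]$, $k_m=t_m-t_{m-1}$ and $k=\max_mk_m$. Denote by $W_k\subset L^2(I)$ the space of functions that are polynomials of degree at most $r$ on each $I_m$. For $p\in W_k$ let $p_m^+$ be the right limit at $t_m$, and let $[p]_m=p_m^+-p(t_m)$, with the convention $p(t_0)=0$. The dG form of the time derivative is

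$$
b_k(p,q)=\sum_{m=1}^M\Big(\int_{I_m}p'q\,dt+[p]_{m-1}\,q_{m-1}^+\Big). \tag{4}
$$

As in [6], $\Omega$ carries a quasi-uniform family of meshes. Let $V^h$ be the continuous piecewise linear functions on the mesh of size $h$, and $V_0^h=V^h\cap H_0^1(\Omega)$. The discrete state and control spaces are

$$
\mathcal Y_{k,h}=W_k\otimes V_0^h\ \subset\ \mathcal U_{k,h}=W_k\otimes V^h.
$$

For any $u\in\mathcal U$, the discrete state $y=\mathcal K_{k,h}u\in\mathcal Y_{k,h}$ is defined by

$$
\int_\Omega b_k\big(y(x,\cdot),v(x,\cdot)\big)\,dx+(\nabla y,\nabla v)=(u,v)\qquad\forall v\in\mathcal Y_{k,h}. \tag{5}
$$

This is equation (24) of [6]. Its unique solvability will also follow from the proof of Lemma 3.4. We regard $\mathcal K_{k,h}$ as an operator on all of $\mathcal U$. The reduced Hessian is the symmetric operator $\mathcal G_{k,h}$ on $\mathcal U_{k,h}$ given by

$$
(\mathcal G_{k,h}u,v)=(\mathcal K_{k,h}u,\mathcal K_{k,h}v)+\beta(u,v). \tag{6}
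$$

### 2.2. The elliptic solution operator

For $g\in L^2(\Omega)$ define $E_hg\in V_0^h$ by $(\nabla E_hg,\nabla\varphi)=(g,\varphi)$ for all $\varphi\in V_0^h$. Choose an $L^2(\Omega)$-orthonormal basis $(\varphi_i)$ of $V_0^h$ with $(\nabla\varphi_i,\nabla\varphi_j)=\lambda_i\delta_{ij}$. Then

$$
E_hg=\sum_i\lambda_i^{-1}(g,\varphi_i)\varphi_i,\qquad\|E_h\|\le\lambda_\Omega^{-1}, \tag{7}
$$

where $\lambda_\Omega>0$ is the smallest Dirichlet eigenvalue of $-\Delta$ on $\Omega$.

We use the following textbook estimate; see [4, Chapter 5] or [17, Theorem 1.1], together with $H^2$ regularity on convex domains [9]. If $g\in L^2(\Omega)$ and $w\in H_0^1(\Omega)$ solves $-\Delta w=g$, then

$$
\|w-E_hg\|\le C_{\rm el}h^2\|g\|,
$$

where $C_{\rm el}$ depends only on $\Omega$ and the mesh family. Applying it on two meshes gives

$$
\|E_h-E_{2h}\|\le5C_{\rm el}h^2. \tag{8}
$$

Convexity and mesh regularity enter our arguments only through (8).

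## 3. The two-grid preconditioners

### 3.1. Construction and main results

Assume that $V^{2h}\subset V^h$. When time is coarsened, assume also that $M$ is even and that the coarse time intervals are $I_{2j-1}\cup I_{2j}$; we label this grid by $2k$. The uniform refinement used in [6] satisfies these assumptions. Let $\pi_{k,h}$ be the orthogonal projection of $\mathcal U$ onto $\mathcal U_{k,h}$. The space-time and space-only preconditioners of [6] are the operators on $\mathcal U_{k,h}$ given by

$$
\begin{aligned}
\mathcal T_{k,h}&=\mathcal G_{2k,2h}\,\pi_{2k,2h}+\beta(\mathcal I-\pi_{2k,2h}),\\
\mathcal S_{k,h}&=\mathcal G_{k,2h}\,\pi_{k,2h}+\beta(\mathcal I-\pi_{k,2h}).
\end{aligned} \tag{9}
$$

Their quality is measured by the spectral distance [5] between symmetric positive definite operators,

$$
d_\sigma(\mathcal A,\mathcal B)=\sup_{u\ne0}\left|\ln\frac{(\mathcal Au,u)}{(\mathcal Bu,u)}\right|.
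$$

The following theorems are proved in Section 3.2.

**Theorem 3.1.** *Let $r=0$ and $C_{\rm ST}=2\lambda_\Omega^{-1}\max\{1,5C_{\rm el}\}$. Then*

$$
\|\mathcal G_{k,h}-\mathcal T_{k,h}\|\le C_{\rm ST}(k+h^2),\qquad d_\sigma(\mathcal G_{k,h},\mathcal T_{k,h})\le C_{\rm ST}\beta^{-1}(k+h^2).
$$

**Theorem 3.2.** *Let $r\ge0$ and $C_{\rm SO}=10\lambda_\Omega^{-1}C_{\rm el}$. Then*

$$
\|\mathcal G_{k,h}-\mathcal S_{k,h}\|\le C_{\rm SO}h^2,\qquad d_\sigma(\mathcal G_{k,h},\mathcal S_{k,h})\le C_{\rm SO}\beta^{-1}h^2.
$$

These statements contain Theorems 3.1 and 3.2 of [6], where the bounds on $d_\sigma$ have an extra factor $2$ and require $C_{\rm ST}(k+h^2)\le\beta/2$ or $C_{\rm SO}h^2\le\beta/2$. The constants above do not depend on $T$, $\beta$, $r$ or the time grid.

### 3.2. Two-grid analysis

#### 3.2.1. Comparison of two discretizations

We begin with the temporal counterpart of $E_h$.

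**Lemma 3.3.** *For each $f\in L^2(I)$ there is a unique $J_kf\in W_k$ such that $b_k(J_kf,q)=(f,q)$ for all $q\in W_k$. Moreover, $(J_kf,f)\ge0$.*

*Proof.* Integrating $2p'p=(p^2)'$ in (4) and telescoping gives

$$
2b_k(p,p)=p(T)^2+\sum_{m=1}^M[p]_{m-1}^2\ge0 .
$$

Suppose $b_k(p,q)=0$ for all $q\in W_k$. The choice $q=p$ shows that all jumps vanish, including $[p]_0=p_0^+$. The choice $q=p'$ then gives $p'=0$, so $p=0$. Since $W_k$ is finite-dimensional, $J_k$ is well defined and bounded. Finally, $(J_kf,f)=b_k(J_kf,J_kf)\ge0$. $\square$

Let $J$ be any bounded operator on $L^2(I)$ with $(Jf,f)\ge0$ for all $f$, and let $\lambda>0$. Then $R=(\mathcal I+\lambda J)^{-1}$ exists by the Lax–Milgram lemma. It commutes with $J$ and satisfies

$$
\mathcal I-R=\lambda JR,\qquad\|R\|\le1,\qquad\|\mathcal I-R\|\le1. \tag{10}
$$

The two bounds hold because in the decomposition $f=Rf+\lambda JRf$ the summands have nonnegative inner product.

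We let $J_k$ act on $\mathcal U$ in the variable $t$, and $E_h$ in the variable $x$. By Fubini's theorem, norm bounds for these operators and their differences carry over to $\mathcal U$.

**Lemma 3.4.** *There is an operator $X$ on $\mathcal U$ with $\|X\|\le1$ and $\|\mathcal I-X\|\le1$ such that*

$$
\mathcal K_{k,h}=J_kX=XJ_k=E_h(\mathcal I-X)=(\mathcal I-X)E_h. \tag{11}
$$

*Proof.* For $u\in\mathcal U$ put $u_i(t)=(u(\cdot,t),\varphi_i)$, and write $y=\sum_iy_i\varphi_i$ with $y_i\in W_k$. Testing with $v=q\varphi_i$ shows that (5) is equivalent to

$$
b_k(y_i,q)=(u_i-\lambda_iy_i,q)\qquad\forall q\in W_k,\ \forall i,
$$

that is, to $y_i=J_k(u_i-\lambda_iy_i)$ for all $i$. With $R_i=(\mathcal I+\lambda_iJ_k)^{-1}$, the unique solution is

$$
y_i=J_kR_iu_i=R_iJ_ku_i=\lambda_i^{-1}(\mathcal I-R_i)u_i. \tag{12}
$$

Define $Xu=\sum_i(R_iu_i)\varphi_i$. In view of (7), the identities (11) are a restatement of (12).

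The space $\mathcal U$ is the orthogonal sum of the subspaces $L^2(I)\varphi_i$ and their common orthogonal complement. The operator $X$ acts as $R_i$ on the $i$th subspace and as zero on the complement. Hence the norm bounds follow from (10). $\square$

**Proposition 3.5.** *Let $\mathcal K,J,E$ and $\mathcal K',J',E'$ be the operators $\mathcal K_{k,h},J_k,E_h$ of two discretizations, and let $\varepsilon=\|J-J'\|+\|E-E'\|$. Then $\|\mathcal K-\mathcal K'\|\le\varepsilon$, and*

$$
\big|\,\|\mathcal Ku\|^2-\|\mathcal K'u\|^2\big|\le2\lambda_\Omega^{-1}\varepsilon\|u\|^2\qquad\forall u\in\mathcal U. \tag{13}
$$

*Proof.* Let $X$ and $X'$ be given by Lemma 3.4. Using each of the four forms in (11) once, we obtain

$$
\begin{aligned}
\mathcal K-\mathcal K'&=X'\mathcal K+(\mathcal I-X')\mathcal K-\mathcal K'X-\mathcal K'(\mathcal I-X)\\
&=X'(J-J')X+(\mathcal I-X')(E-E')(\mathcal I-X).
\end{aligned} \tag{14}
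$$

The outer factors have norm at most one, so $\|\mathcal K-\mathcal K'\|\le\varepsilon$. By (11) and (7), both $\|\mathcal K\|$ and $\|\mathcal K'\|$ are at most $\lambda_\Omega^{-1}$. Factoring the difference of squares gives (13). $\square$

It remains to relate (13) to the preconditioners.

**Lemma 3.6.** *Let $(\mathcal P,\mathcal K_c)$ be either $(\mathcal T_{k,h},\mathcal K_{2k,2h})$ or $(\mathcal S_{k,h},\mathcal K_{k,2h})$. Then $\mathcal P$ is symmetric, and*

$$
(\mathcal Pu,u)=\|\mathcal K_cu\|^2+\beta\|u\|^2\qquad\forall u\in\mathcal U_{k,h}. \tag{15}
$$

*If $\big|\,\|\mathcal K_{k,h}u\|^2-\|\mathcal K_cu\|^2\big|\le\delta\|u\|^2$ on $\mathcal U_{k,h}$, then $\|\mathcal G_{k,h}-\mathcal P\|\le\delta$ and $d_\sigma(\mathcal G_{k,h},\mathcal P)\le\delta/\beta$.*

*Proof.* Let $\pi$ be the projection onto the coarse control space. This space contains the coarse test functions in (5), so $\mathcal K_c\pi=\mathcal K_c$. By (6) and (9),

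$$
(\mathcal Pu,v)=(\mathcal K_c\pi u,\mathcal K_c\pi v)+\beta(\pi u,\pi v)+\beta(u-\pi u,v)=(\mathcal K_cu,\mathcal K_cv)+\beta(u,v).
$$

This proves symmetry and (15). For $\|u\|=1$, the numbers $(\mathcal G_{k,h}u,u)$ and $(\mathcal Pu,u)$ differ by at most $\delta$, which gives the norm bound by symmetry. Both numbers are at least $\beta$, so their logarithms differ by at most $\delta/\beta$. $\square$

#### 3.2.2. Space-time coarsening

*Proof of Theorem 3.1.* For $r=0$, testing the definition of $J_k$ with the indicator function of $(0,t_m]$ gives

$$
(J_kf)|_{I_m}=\int_0^{t_m}f\,dt .
$$

Thus $J_{2k}f-J_kf$ equals $\int_{I_{2j}}f\,dt$ on $I_{2j-1}$ and vanishes on $I_{2j}$. By the Cauchy–Schwarz inequality,

$$
\|J_{2k}f-J_kf\|^2\le\sum_jk_{2j-1}k_{2j}\int_{I_{2j}}f^2\,dt\le k^2\|f\|^2. \tag{16}
$$

By (8) and (16), Proposition 3.5 applies to $\mathcal K_{k,h}$ and $\mathcal K_{2k,2h}$ with $\varepsilon\le k+5C_{\rm el}h^2$. The theorem follows from Lemma 3.6 with $\delta=C_{\rm ST}(k+h^2)$. $\square$

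#### 3.2.3. Space-only coarsening

*Proof of Theorem 3.2.* The two discretizations share the operator $J_k$. Hence $\varepsilon\le5C_{\rm el}h^2$ by (8), and (13) gives

$$
\big|\,\|\mathcal K_{k,h}u\|^2-\|\mathcal K_{k,2h}u\|^2\big|\le C_{\rm SO}h^2\|u\|^2\qquad\forall u\in\mathcal U. \tag{17}
$$

The theorem follows from Lemma 3.6. $\square$

## 4. Further consequences

The assumptions of Section 3.1 remain in force.

### 4.1. Dependence on the regularization parameter

The quotient of an approximation error by $\sqrt\beta$ is familiar from multilevel methods for Tikhonov regularization [12, 16]. It also controls the spectral distance here.

**Corollary 4.1.** *For $r=0$ we have $d_\sigma(\mathcal G_{k,h},\mathcal T_{k,h})\le\beta^{-1/2}(k+5C_{\rm el}h^2)$. For $r\ge0$ we have $d_\sigma(\mathcal G_{k,h},\mathcal S_{k,h})\le5C_{\rm el}\beta^{-1/2}h^2$.*

*Proof.* The function $x\mapsto\ln(\beta+x^2)$ has Lipschitz constant $\beta^{-1/2}$. By (6) and (15), it follows that $d_\sigma(\mathcal G_{k,h},\mathcal P)\le\beta^{-1/2}\|\mathcal K_{k,h}-\mathcal K_c\|$. Now apply Proposition 3.5 with (8) and (16). $\square$

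### 4.2. Space-time coarsening for higher degrees in time

The case $r=1$ of the next result is Conjecture 3.3 of [6].

**Theorem 4.2.** *Let $r\ge1$. There is a constant $C$, depending only on $r$, $\lambda_\Omega$ and $C_{\rm el}$, such that*

$$
\|\mathcal G_{k,h}-\mathcal T_{k,h}\|\le C(k^2+h^2),\qquad d_\sigma(\mathcal G_{k,h},\mathcal T_{k,h})\le C\beta^{-1}(k^2+h^2).
$$

In this subsection $J$ denotes exact integration, $Jf(t)=\int_0^tf\,ds$. It satisfies $(Jf,f)=\frac12(Jf(T))^2\ge0$, so (10) applies. The following lemma identifies $J_kf$ with the standard dG interpolant of $Jf$ from [7] and [17, Chapter 12].

**Lemma 4.3.** *Let $r\ge1$ and $f\in L^2(I)$. Then $e=(J_k-J)f$ has mean zero on each $I_m$, and $\|e\|\le c_rk\|f\|$ with $c_r$ depending only on $r$.*

*Proof.* Formula (4) makes sense when its first argument is piecewise $H^1$. The function $F=Jf$ is continuous and $F(0)=0$, so $b_k(F,q)=(f,q)$. Hence $b_k(e,q)=0$ for all $q\in W_k$. For $q$ vanishing outside $I_m$, integration by parts gives

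$$
e(t_m)q(t_m)-e(t_{m-1})q_{m-1}^+=\int_{I_m}eq'\,dt .
$$

Taking $q=1$ on $I_m$ and recalling that $e(t_0)=0$, we obtain $e(t_m)=0$ for all $m$. Therefore $e$ is orthogonal on $I_m$ to all polynomials of degree at most $r-1$, and in particular to constants.

These $r+1$ conditions determine the polynomial $p=(J_kf)|_{I_m}$ from $F|_{I_m}$, since the Legendre polynomial of degree $r$ does not vanish at an endpoint. On the unit interval, the resulting linear map $F\mapsto p-F$ is bounded from $H^1$ to $L^2$ and annihilates constants. The Poincaré inequality and scaling give $\|e\|_{L^2(I_m)}\le c_rk_m\|f\|_{L^2(I_m)}$. Squaring and summing over $m$ completes the proof. $\square$

*Proof of Theorem 4.2.* Fix $\lambda>0$ and $f\in L^2(I)$, and set

$$
R=(\mathcal I+\lambda J)^{-1},\qquad R_k=(\mathcal I+\lambda J_k)^{-1},\qquad z=JRf,\qquad z_k=J_kR_kf .
$$

Since $J_kR_k-RJ=R(J_k-J)R_k$, we have $z_k-z=Re$ with $e=(J_k-J)R_kf$. By Lemma 4.3 and (10), $e$ has mean zero on each $I_m$ and $\|e\|\le c_rk\|f\|$. With $g=R^*z$,

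$$
\|z_k\|^2-\|z\|^2=\|Re\|^2+2(e,g). \tag{18}
$$

The function $g$ solves $g(t)+\lambda\int_t^Tg\,ds=z(t)$. Hence $g\in H^1(I)$, and by (10),

$$
g'=z'+\lambda g=Rf+R^*(\mathcal I-R)f,\qquad\|g'\|\le2\|f\|.
$$

Let $\bar g$ equal the mean of $g$ on each $I_m$. The Poincaré inequality yields

$$
|(e,g)|=|(e,g-\bar g)|\le k\|e\|\,\|g'\|\le2c_rk^2\|f\|^2 .
$$

Inserting this in (18), we find

$$
\big|\,\|z_k\|^2-\|z\|^2\big|\le c_r(c_r+4)k^2\|f\|^2, \tag{19}
$$

uniformly in $\lambda$.

Apply (19) on both time grids with $\lambda=\lambda_i$ and $f=u_i$. The function $z$ is the same for the two grids, and the coarse steps are at most $2k$. Summing over $i$ and using (12) gives

$$
\big|\,\|\mathcal K_{k,h}u\|^2-\|\mathcal K_{2k,h}u\|^2\big|\le5c_r(c_r+4)k^2\|u\|^2 .
$$

Adding (17), written for the time grid $2k$, verifies the hypothesis of Lemma 3.6 with $\delta=5c_r(c_r+4)k^2+C_{\rm SO}h^2$. $\square$

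## 5. Conclusions

Both two-grid theorems of [6] follow from the identity (14), which separates the temporal and spatial errors and multiplies each by contractions. The passage from two grids to multigrid in [6, Section 3.3] uses these theorems only through their bounds on the spectral distance, so it applies unchanged.

Our argument uses the tensor product structure of the discrete spaces, a symmetric elliptic operator that does not depend on time, and the equality of the trial and test spaces in time. The last property fails for the Crank–Nicolson scheme, and we do not address Conjecture 3.4 of [6], which concerns that scheme.

## References

[1] G. Akrivis and S. Larsson, *A priori and a posteriori error estimates for discontinuous Galerkin time-discrete methods via maximal regularity*, arXiv:2407.15974 (2024).

[2] W. N. Anderson, Jr. and R. J. Duffin, *Series and parallel addition of matrices*, J. Math. Anal. Appl., 26 (1969), pp. 576–594.

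[3] J. H. Bramble, A. H. Schatz, V. Thomée, and L. B. Wahlbin, *Some convergence estimates for semidiscrete Galerkin type approximations for parabolic equations*, SIAM J. Numer. Anal., 14 (1977), pp. 218–241.

[4] S. C. Brenner and L. R. Scott, *The mathematical theory of finite element methods*, third ed., Springer, New York, 2008.

[5] A. Drăgănescu and T. F. Dupont, *Optimal order multilevel preconditioners for regularized ill-posed problems*, Math. Comp., 77 (2008), pp. 2001–2038.

[6] A. Drăgănescu and M. Hajghassem, *Optimal order multigrid preconditioners for the distributed control of parabolic equations with coarsening in space and time*, Optim. Methods Softw. (2022), doi:10.1080/10556788.2021.2022145.

[7] K. Eriksson, C. Johnson, and V. Thomée, *Time discretization of parabolic problems by the discontinuous Galerkin method*, RAIRO Modél. Math. Anal. Numér., 19 (1985), pp. 611–643.

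[8] S. Gómez, *Galerkin-type time discretizations for parabolic and hyperbolic problems: stability and a priori error analysis*, arXiv:2601.19828 (2026).

[9] P. Grisvard, *Elliptic problems in nonsmooth domains*, Pitman, Boston, 1985.

[10] M. Hanke and C. R. Vogel, *Two-level preconditioners for regularized inverse problems. I. Theory*, Numer. Math., 83 (1999), pp. 385–402.

[11] T. Kashiwabara and T. Kemmochi, *Discrete maximal regularity for the discontinuous Galerkin time-stepping method without logarithmic factor*, arXiv:2306.11365 (2023).

[12] J. T. King, *Multilevel algorithms for ill-posed problems*, Numer. Math., 61 (1992), pp. 311–334.

[13] D. Leykekhman and B. Vexler, *Discrete maximal parabolic regularity for Galerkin finite element methods*, arXiv:1505.04808 (2015).

[14] W. Luo, C. Song, and Q. Xu, *Perturbation estimation for the parallel sum of Hermitian positive semi-definite matrices*, arXiv:1806.07033 (2018).

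[15] D. Meidner and B. Vexler, *A priori error estimates for space-time finite element discretization of parabolic optimal control problems. I. Problems without control constraints*, SIAM J. Control Optim., 47 (2008), pp. 1150–1177.

[16] A. Rieder, *A wavelet multilevel method for ill-posed problems stabilized by Tikhonov regularization*, Numer. Math., 75 (1997), pp. 501–522.

[17] V. Thomée, *Galerkin finite element methods for parabolic problems*, second ed., Springer, Berlin, 2006.
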